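# A Short Proof of Minimax Optimality for Private Variance and Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takakura, Liew and Hasegawa proved that the minimax mean squared error of $\varepsilon$-differentially private variance and covariance estimation is asymptotically $2/(\varepsilon^2n^2)$ in the high-privacy regime, even when the dataset size $n$ is private. We give a short, self-contained proof of this theorem, with the same mechanisms and the same lower-bound constant for every $\varepsilon$. For the lower bound, we average an arbitrary estimator over a box of datasets and test the resulting error density against one quadratic polynomial. This replaces the optimality theory of the staircase mechanism. For the upper bound, we write both Bézier estimators as the normalized determinant of a noisy $2\times2$ table and analyze them together. Both bounds are non-asymptotic.

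## 1 Introduction

Most summaries of numerical data include variances and covariances, and their exact values can expose individual records. Differential privacy (DP) (Dwork et al., 2006) limits this exposure by requiring similar output distributions on neighboring datasets. Neighbors have equal size in the *swap model*. In the *add-remove model* their sizes differ by one, so an estimator must also hide the number by which it divides.

Kulesza et al. (2024) found the optimal error for means in the add-remove model. Takakura et al. (2025) then showed that the same leading constant governs variance and covariance in the high-privacy regime, and that their *Bézier mechanism* attains it.

Both halves of their proof take considerable work. The lower bound is a reduction to a bound for sums, which in turn rests on the optimality theorem for staircase noise of Geng and Viswanath (2016). The upper bound uses a Taylor expansion on a high-probability event. It then maximizes a polynomial in three variables through nested convexity arguments that end in six boundary cases.

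This leads to a question: *Can the sharp constants be derived directly, without characterizing the optimal noise and without a case analysis over datasets?*

We show that they can. The theorem and the mechanisms are those of Takakura et al. (2025), and our contribution is the proof.

- **Lower bound.** We prove it from the definition of DP, in both models at once, by one averaging argument and one quadratic identity. No lower bound for sums or for additive noise is assumed.
- **Upper bound.** We expand a $2\times2$ determinant and bound its linear term by the parallelogram identity. This treats covariance and variance together, uses no tail estimates, and gives an explicit remainder.
- **Instance-wise comparison.** The ordering of the three variance estimators of Takakura et al. follows in one line from the same inequality.

### 1.1 Other Related Work

**Moment estimation.** We take from Takakura et al. (2025) the device of embedding a sum in a variance by taking square roots and padding with zeros. Splitting the error of a clipped ratio into linear and quadratic parts follows Kulesza et al. (2024, Lemma 1).

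Takakura (2026) studies local minimax risk and constructs two-phase estimators that attain it. That paper also writes the leading coefficient of the Bézier covariance estimator as a sum of four squares in centered coordinates. This is the closest precedent for our Lemma 5.1, and Cauchy–Schwarz applied to that formula would also give the worst-case coefficient. Its main text cites Takakura et al. (2025) for worst-case optimality and again derives its lower bounds from the bound for sums.

**Optimal noise.** The inequality in Lemma 3.3 is due to Geng and Viswanath (2016). They discretize the noise and show in stages that it may be taken monotone, geometrically decaying and staircase-shaped, and then optimize the step width. Kulesza et al. (2025) extend the result to general norms, and Melbourne et al. (2026) approach it through rearrangement and extreme points. Our proof is an instance of weak duality, a method that Koufogiannis et al. (2015) used for Laplace noise under a stronger, Lipschitz form of privacy.

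Averaging over translations is the classical Hunt–Stein idea. Geng and Viswanath apply it to mechanisms whose noise law is a periodic, piecewise constant function of the query value. We average over multiplicities of records, which requires no assumption on the mechanism.

### 1.2 Notation

We write $\operatorname{clip}(x,I)$ for the point of a closed interval $I$ nearest to $x$. The distribution $\operatorname{Lap}(1/\varepsilon)$ has density $\frac\varepsilon2e^{-\varepsilon|x|}$ and variance $2/\varepsilon^2$. A *table* is a real matrix $T=(T_{ij})_{i,j\in\{0,1\}}$, and $\Sigma(T)$ is the sum of its entries. Norms and inner products of tables are taken entrywise.

## 2 Problem Setting

A dataset $D$ is a nonempty finite multiset of records. For $D=[x,y]$ with records $(x_k,y_k)\in[0,1]^2$, $1\le k\le n$, let

$$
\operatorname{cov}(D)=\frac1n\sum_k x_ky_k-\Big(\frac1n\sum_k x_k\Big)\Big(\frac1n\sum_k y_k\Big).
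$$

For $D=[x]$ with records in $[0,1]$, let $\operatorname{var}(D)=\operatorname{cov}([x,x])$. Neighboring datasets differ by the replacement of one record in the swap model, and by one insertion or deletion in the add-remove model.

**Definition 2.1 (Differential privacy).** An estimator $\hat f$ is $\varepsilon$-DP if, for all neighbors $D,D'$ and all measurable $\psi\ge0$,

$$
\mathbb E\,\psi(\hat f(D))\ge e^{-\varepsilon}\,\mathbb E\,\psi(\hat f(D')). \tag{1}
$$

The usual definition takes $\psi$ to be an indicator, and integrating over level sets shows that the two agree. We use the standard Laplace mechanism (Dwork et al., 2006): if a vector changes by at most $1$ in $\ell_1$ norm between neighbors, then adding independent $\operatorname{Lap}(1/\varepsilon)$ noise to its coordinates, followed by any post-processing, is $\varepsilon$-DP.

The normalized errors are

$$
R(\hat f,f,D)=|D|^2\,\mathbb E\big(\hat f(D)-f(D)\big)^2,\qquad R(\hat f,f,n_0)=\sup_{|D|\ge n_0}R(\hat f,f,D).
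$$

The constant in the lower bound is

$$
\sigma(\varepsilon)^2=\frac{2^{-2/3}e^{-2\varepsilon/3}(1+e^{-\varepsilon})^{2/3}+e^{-\varepsilon}}{(1-e^{-\varepsilon})^2},
$$

which is asymptotic to $2/\varepsilon^2$ as $\varepsilon\to0$. (Takakura et al. misprint the left side as $\sigma(\varepsilon)$.)

We will prove that, in either model, for $f\in\{\operatorname{var},\operatorname{cov}\}$ and all $\varepsilon>0$ and $n_0\ge1$,

$$
\sigma(\varepsilon)^2\ \le\ \inf_{\hat f\ \varepsilon\text{-DP}}R(\hat f,f,n_0)\ \le\ \frac2{\varepsilon^2}\Big(1+\frac{164}{\varepsilon n_0}\Big)^2, \tag{2}
$$

and that the Bézier estimators satisfy the upper bound in the add-remove model. This implies the theorem of Takakura et al., whose bounds are $\sigma(\varepsilon)^2(1-o(1))$ and $\frac2{\varepsilon^2}(1+o(1))$ as $n_0\to\infty$.

## 3 Lower Bound for Variance and Covariance

We begin with the left inequality in (2).

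**Theorem 3.1 (Lower bound).** *Let $\varepsilon>0$, $n_0\ge1$ and $f\in\{\operatorname{var},\operatorname{cov}\}$. In either model, every $\varepsilon$-DP estimator $\hat f$ satisfies $R(\hat f,f,n_0)\ge\sigma(\varepsilon)^2$.*

Call a probability density $q:\mathbb R\to[0,\infty)$ *admissible* if $q(t)\ge e^{-\varepsilon}q(t')$ whenever $|t-t'|\le1$. The theorem follows from two lemmas, proved in Appendix A.

**Lemma 3.2.** *Let $\hat v$ be $\varepsilon$-DP in either model, with $R:=R(\hat v,\operatorname{var},n_0)<\infty$. For every $\eta>0$ there is an admissible density $q$ with $\int t^2q(t)\,dt\le R+\eta$.*

**Lemma 3.3.** *Every admissible density $q$ satisfies $\int t^2q(t)\,dt\ge\sigma(\varepsilon)^2$.*

*Proof of Theorem 3.1.* For variance, combine the lemmas and let $\eta\to0$. An $\varepsilon$-DP covariance estimator $\hat c$ gives the $\varepsilon$-DP variance estimator $[x]\mapsto\hat c([x,x])$, whose worst-case error is no larger. ∎

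The idea behind Lemma 3.2 is as follows. In a dataset consisting mostly of zeros, one more record $\sqrt h$ raises $n\operatorname{var}$ by almost exactly $h$. If the multiplicity of that record is uniform on a long interval, one more copy barely changes the law of the dataset. Privacy therefore compares the law of the error with its own translate by $h$.

## 4 Upper Bound in the Swap Model

When the size is public, the Laplace mechanism applies directly. This case is standard, and Appendix B gives the short argument.

**Proposition 4.1.** *For $f\in\{\operatorname{var},\operatorname{cov}\}$, the estimator $f(D)+\operatorname{Lap}(1/\varepsilon)/|D|$ is $\varepsilon$-DP in the swap model and has normalized error $2/\varepsilon^2$ on every dataset.*

## 5 Upper Bound in the Add-Remove Model

### 5.1 The Bézier Mechanism as a Determinant

The Bernstein representation of a dataset $[x,y]$ of size $n$ is the table

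$$
B=\sum_{k=1}^n\begin{pmatrix}(1-x_k)(1-y_k)&(1-x_k)y_k\\ x_k(1-y_k)&x_ky_k\end{pmatrix}.
$$

Each record contributes nonnegative entries that sum to $1$. The Bézier mechanism adds noise to $B$, reads off the count and the sums of $x$, $y$ and $xy$, and substitutes them into the formula for covariance. On a table $T$ with $\Sigma(T)\neq0$, this substitution returns

$$
F(T)=\frac{T_{11}}{\Sigma(T)}-\frac{(T_{10}+T_{11})(T_{01}+T_{11})}{\Sigma(T)^2}=\frac{\det T}{\Sigma(T)^2}.
$$

This is the classical formula for the covariance of a $2\times2$ contingency table.

Put $p=B/n$ and $c=\operatorname{cov}([x,y])$. Then $p$ is a probability table and $c=\det p$. For any table $z$ with $\zeta:=\Sigma(z)\ne-1$, expanding $\det(p+z)-c(1+\zeta)^2$ gives

$$
F(p+z)-c=\frac{\langle g,z\rangle+\det z-c\zeta^2}{(1+\zeta)^2},\qquad
g:=\begin{pmatrix}p_{11}-2c&-p_{10}-2c\\-p_{01}-2c&p_{00}-2c\end{pmatrix}. \tag{3}
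$$

The optimal constant comes from the following bound on $g$.

**Lemma 5.1.** *We have $|c|\le1/4$ and $\|g\|_2^2\le1-2|c|$.*

*Proof.* Let $s=p_{00}+p_{11}$ and $s'=p_{01}+p_{10}=1-s$. Then $4c\le4p_{00}p_{11}\le s^2\le s$, and likewise $-4c\le s'$. Thus $|c|\le1/4$, and the numbers $s-4c$ and $s'+4c$ are nonnegative with sum $1$.

Apply $2(\alpha^2+\beta^2)=(\alpha+\beta)^2+(\alpha-\beta)^2$ to each diagonal of $g$:

$$
2\|g\|_2^2=\big[(s-4c)^2+(s'+4c)^2\big]+\big[(p_{00}-p_{11})^2+(p_{01}-p_{10})^2\big].
$$

The first bracket is at most $1$. The second equals $s^2+s'^2-4(p_{00}p_{11}+p_{01}p_{10})$, which is at most $1-4|c|$. ∎

After clipping, the rest of (3) is at most quadratic in the noise, however large the noise is. This gives the next lemma, proved in Appendix C.

**Lemma 5.2.** *Let $I\subseteq[-\frac14,\frac14]$ be a closed interval containing $c$. Every table $Z$ with $\Sigma(B+Z)\ne0$ satisfies*

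$$
n\,\big|\operatorname{clip}(F(B+Z),I)-c\big|\le|\langle g,Z\rangle|+\frac8n\|Z\|_1^2 .
$$

### 5.2 Covariance and Variance Estimation

The Bézier covariance estimator is

$$
\hat c=\operatorname{clip}\big(F(B+Z),[-\tfrac14,\tfrac14]\big),
$$

where $Z$ has four independent $\operatorname{Lap}(1/\varepsilon)$ entries.

The Bézier variance estimator adds independent $\operatorname{Lap}(1/\varepsilon)$ variables $Z_0,Z_1,Z_2$ to

$$
(b_0,b_1,b_2)=\sum_k\big((1-x_k)^2,\ 2x_k(1-x_k),\ x_k^2\big).
$$

From the noisy values $\tilde b_i$ and their sum $\tilde n$, it computes $\tilde b_2/\tilde n-((\tilde b_1/2+\tilde b_2)/\tilde n)^2$ and clips the result to $[0,\frac14]$. Equivalently,

$$
\hat v_b=\operatorname{clip}\big(F(B+Z),[0,\tfrac14]\big),\qquad
B=\begin{pmatrix}b_0&b_1/2\\b_1/2&b_2\end{pmatrix},\quad
Z=\begin{pmatrix}Z_0&Z_1/2\\Z_1/2&Z_2\end{pmatrix}.
$$

Here $B$ is exactly the table of $[x,x]$, so Lemmas 5.1 and 5.2 cover both estimators. In both cases $\Sigma(B+Z)\ne0$ almost surely.

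**Theorem 5.3 (Utility).** *The estimators $\hat c$ and $\hat v_b$ are $\varepsilon$-DP in the add-remove model. On a dataset of size $n$, each has normalized error at most*

$$
\frac2{\varepsilon^2}\Big(\sqrt C+\frac{164}{\varepsilon n}\Big)^2, \tag{4}
$$

*where $C=\|g\|_2^2$ for $\hat c$ and $C=\|g\|_2^2-g_{01}^2$ for $\hat v_b$. In both cases $C\le1$.*

The proof, in Appendix C, consists of taking $L^2$ norms in Lemma 5.2. Together with Theorem 3.1 and Proposition 4.1, it establishes (2).

### 5.3 Comparison of the Variance Estimators

Takakura et al. consider two further variance estimators. For a dataset with mean $r$ and variance $v$, they are

$$
\hat v_c=\hat c([x,x]),\qquad \hat v_u=\operatorname{clip}\Big(\frac{nv+Z_1}{n+Z_0+Z_1},[0,\tfrac14]\Big).
$$

Their instance-wise comparison is recovered below, with the same coefficients written as sums of squares. The proof is in Appendix C.

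**Corollary 5.4.** *The estimators $\hat v_b,\hat v_c,\hat v_u$ are $\varepsilon$-DP in the add-remove model and satisfy (4) with $C$ equal, respectively, to*

$$
\begin{aligned}
C_b&=(r^2-v)^2+(r(1-r)+v)^2+((1-r)^2-v)^2,\\
C_c&=C_b+(r(1-r)+v)^2,\\
C_u&=v^2+(1-v)^2.
\end{aligned}
$$

*Moreover, $C_b\le C_c\le1-2v\le C_u\le1$.*

## 6 Conclusion

We have reproved the minimax theorem of Takakura et al. (2025) with explicit bounds for every $\varepsilon$ and $n_0$. The only outside tools are the Laplace mechanism, Minkowski's inequality, and basic facts about weak convergence on the real line. The lower-bound constant comes from a single quadratic polynomial, and the upper-bound constant from a $2\times2$ determinant. As in the original theorem, the two constants match in the limit $\varepsilon\to0$.

## References

- C. Dwork, F. McSherry, K. Nissim and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*, 265–284.
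- Q. Geng and P. Viswanath (2016). The optimal noise-adding mechanism in differential privacy. *IEEE Transactions on Information Theory* 62, 925–951. Our description follows arXiv:1212.1186.
- F. Koufogiannis, S. Han and G. J. Pappas (2015). Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065.
- A. Kulesza, A. T. Suresh and Y. Wang (2024). Mean estimation in the add-remove model of differential privacy. *ICML*. Numbering follows arXiv:2312.06658.
- A. Kulesza, A. T. Suresh and Y. Wang (2025). General staircase mechanisms for optimal differential privacy. *AISTATS*, PMLR 258, 4564–4572.
- J. Melbourne, M. Diaz and S. Asoodeh (2026). Optimality of staircase mechanisms for vector queries under differential privacy. Preprint, cited from memory and not used in the proofs.
- S. Takakura (2026). Instance-optimal moment estimation in the add-remove model of differential privacy. arXiv:2611.25425.
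- S. Takakura, S. P. Liew and S. Hasegawa (2025). Optimal variance and covariance estimation under differential privacy in the add-remove model and beyond. arXiv:2509.04919.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.2

**The datasets.** Take an integer $m\ge2$ with $n:=m^5\ge n_0$. For $N$ in the box $Q=\{1,\dots,m\}^m$, let $D_N$ contain $N_j$ copies of $\sqrt{j/m}$ for $1\le j\le m$, together with some zeros. In the add-remove model we use $n$ zeros. In the swap model we use enough zeros to make the size $n$. In either model, changing one coordinate of $N$ by $1$ gives a neighboring dataset.

Let $S_N=\sum_j jN_j/m$ be the sum of the squared records. There are at most $m^2$ nonzero records, and $\ell:=|D_N|$ lies in $[n,n+m^2]$. Hence

$$
0\le S_N-n\operatorname{var}(D_N)=\frac{\ell-n}{\ell}S_N+\frac n{\ell^2}\Big(\sum_{x\in D_N}x\Big)^2\le\frac{2m^4}n=\frac2m .
$$

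Since $n_0\le n\le\ell$, the error $X_N:=n\hat v(D_N)-S_N$ satisfies

$$
(\mathbb EX_N^2)^{1/2}\le\sqrt R+2/m. \tag{5}
$$

**Averaging.** Let $X^{(m)}$ have the uniform mixture of the laws of the $X_N$, $N\in Q$. Let $\varphi$ be the centered Gaussian density of variance $\eta$, and put $q_m(t)=\mathbb E\varphi(t-X^{(m)})$.

Fix $j$ and a sign. Write $h=\pm j/m$ and $N'=N\pm e_j$, where $e_j$ is the $j$th unit vector. If $N,N'\in Q$, then $S_{N'}=S_N+h$, so (1) with $\psi(u)=\varphi(t+S_N-nu)$ gives

$$
\mathbb E\varphi(t-X_N)\ge e^{-\varepsilon}\,\mathbb E\varphi(t-h-X_{N'}).
$$

Sum over these pairs and divide by $|Q|$. The points $N'$ cover all of $Q$ except one face, which is a fraction $1/m$ of the box. Therefore

$$
q_m(t)\ge e^{-\varepsilon}q_m(t-h)-\|\varphi\|_\infty/m \tag{6}
$$

for all $t\in\mathbb R$ and $h\in\frac1m\mathbb Z\cap[-1,1]$, the case $h=0$ being trivial.

**The limit.** By (5), the sequence $X^{(m)}$ is tight, so a subsequence converges in distribution to some $X$. Fatou's lemma and (5) give $\mathbb EX^2\le R$. Along this subsequence, $q_m$ converges pointwise to $q(t):=\mathbb E\varphi(t-X)$. This is the density of $X$ plus an independent centered Gaussian of variance $\eta$, so its second moment is at most $R+\eta$.

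Given $h\in[-1,1]$, apply (6) with $\lfloor mh\rfloor/m$ in place of $h$. Every $q_m$ is $\|\varphi'\|_\infty$-Lipschitz, so the limit gives $q(t)\ge e^{-\varepsilon}q(t-h)$. Thus $q$ is admissible. ∎

### A.2 Proof of Lemma 3.3

We may assume that the second moment is finite, so that all integrals below converge. Set

$$
a=\frac1{e^\varepsilon-1},\qquad \tau=\big(a(a+\tfrac12)(a+1)\big)^{1/3},\qquad P(t)=(t+a)^2-\tau^2 .
$$

Then $e^{-\varepsilon}=a/(a+1)$ and $\sigma^2:=\sigma(\varepsilon)^2=a(a+1)+\tau^2$. Expanding the squares gives

$$
t^2-\sigma^2=(a+1)P(t)-aP(t+1).
$$

Integrate this identity against $q$ over $[0,\infty)$, and shift the variable in the last term:

$$
\int_0^\infty(t^2-\sigma^2)q(t)\,dt=(a+1)\int_0^1P(t)q(t)\,dt+\int_1^\infty P(t)\big[(a+1)q(t)-aq(t-1)\big]dt. \tag{7}
$$

Since $\tau$ is the geometric mean of $a$, $a+\frac12$ and $a+1$, the root $\gamma=\tau-a$ of $P$ lies in $(0,1)$. We have $P\le0$ on $[0,\gamma]$ and $P\ge0$ on $[\gamma,\infty)$. By admissibility, the last integral in (7) is therefore nonnegative.

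For the other term, let $K=\sup_{[0,1]}q$. Admissibility gives $K<\infty$ and $\frac a{a+1}K\le q\le K$ on $[0,1]$. Hence

$$
\begin{aligned}
(a+1)\int_0^1Pq
&\ge K\Big[(a+1)\int_0^\gamma P+a\int_\gamma^1P\Big]
=K\Big[\int_0^\gamma P+a\int_0^1P\Big]\\
&=K\Big[\frac{\tau^3-a^3}3-\tau^2(\tau-a)+a\Big(a^2+a+\frac13-\tau^2\Big)\Big]\\
&=\frac{2K}3\Big[a\big(a+\tfrac12\big)(a+1)-\tau^3\Big]=0 .
\end{aligned}
$$

So $\int_0^\infty(t^2-\sigma^2)q(t)\,dt\ge0$. The density $q(-t)$ is also admissible, so the same inequality holds on $(-\infty,0]$. Adding the two proves the lemma. ∎

## Appendix B. Proof for Section 4

### B.1 Proof of Proposition 4.1

The normalized error is the variance of $\operatorname{Lap}(1/\varepsilon)$. For privacy, it suffices to show that a swap changes $n\operatorname{cov}$ by at most $1$, since variance is a special case. This is trivial for $n=1$.

For $n\ge2$, let $D$ consist of a record $(x,y)$ and a dataset $D^-$ with means $r_x,r_y$. The standard update formula is

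$$
n\operatorname{cov}(D)=(n-1)\operatorname{cov}(D^-)+\frac{n-1}n(x-r_x)(y-r_y). \tag{8}
$$

It is immediate after translating the data so that $r_x=r_y=0$.

The product $(x-r_x)(y-r_y)$ is affine in each variable, so it attains its extremes on $[0,1]^2$ at corners. Its absolute values at the four corners sum to $1$. Any two of its values therefore differ by at most $1$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Lemma 5.2

Put $z=Z/n$ and $w=\|z\|_1$, so that $F(B+Z)=F(p+z)$. We must bound the clipped error by $|\langle g,z\rangle|+8w^2$. If $w>1/2$, this holds because the clipped error is at most $1/2$.

Suppose $w\le1/2$. By convexity, $(1+\zeta)^{-2}\le(1-w)^{-2}\le1+6w\le4$. Lemma 5.1 gives $|\langle g,z\rangle|\le w$ and $|c|\zeta^2\le w^2/4$, and AM–GM gives $|\det z|\le w^2/4$. Substituting these bounds into (3),

$$
|F(p+z)-c|\le(1+6w)|\langle g,z\rangle|+2w^2\le|\langle g,z\rangle|+8w^2 .
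$$

Clipping to an interval containing $c$ cannot increase this error. ∎

### C.2 Proof of Theorem 5.3

Adding or removing a record changes $B$, or $(b_0,b_1,b_2)$, by exactly $1$ in $\ell_1$ norm. Both estimators are therefore post-processed Laplace mechanisms, and so are $\varepsilon$-DP.

For $\hat c$, independence gives $\mathbb E\langle g,Z\rangle^2=2\|g\|_2^2/\varepsilon^2$. For $\hat v_b$, the table $g$ is symmetric, so $\langle g,Z\rangle=g_{00}Z_0+g_{01}Z_1+g_{11}Z_2$. In both cases $\mathbb E\langle g,Z\rangle^2=2C/\varepsilon^2$, and $C\le1$ by Lemma 5.1.

The variable $\varepsilon\|Z\|_1$ is a sum of at most four independent standard exponentials, so $\mathbb E\|Z\|_1^4\le4\cdot5\cdot6\cdot7/\varepsilon^4=840/\varepsilon^4$. By Lemma 5.2 and Minkowski's inequality, the square root of the normalized error is at most

$$
\frac{\sqrt{2C}}\varepsilon+\frac{8\sqrt{840}}{n\varepsilon^2}\le\frac{\sqrt2}\varepsilon\Big(\sqrt C+\frac{164}{\varepsilon n}\Big).\qquad∎
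$$

### C.3 Proof of Corollary 5.4

For $[x,x]$ we have $c=v$, $p_{00}=(1-r)^2+v$, $p_{01}=p_{10}=r(1-r)-v$ and $p_{11}=r^2+v$. Hence

$$
g_{00}=r^2-v,\qquad g_{01}=g_{10}=-r(1-r)-v,\qquad g_{11}=(1-r)^2-v,
$$

and Theorem 5.3 gives the claims for $\hat v_b$ and $\hat v_c$. Lemma 5.1 gives the ordering:

$$
C_b\le C_c=\|g\|_2^2\le1-2v\le1-2v(1-v)=C_u\le1 .
$$

It remains to treat $\hat v_u$. By (8), adding a record changes $(n-nv,\,nv)$ by $(1-d,\,d)$ for some $d\in[0,1]$. Thus $\hat v_u$ is also a post-processed Laplace mechanism.

Put $z_i=Z_i/n$, $w=|z_0|+|z_1|$ and $L=(1-v)z_1-vz_0$, so that $|L|\le w$. The error before clipping is $L/(1+z_0+z_1)$. For $w\le1/2$, its absolute value is at most $(1+2w)|L|\le|L|+2w^2$. For $w>1/2$, the clipped error is at most $1/4\le2w^2$. Since $n^2\mathbb EL^2=2C_u/\varepsilon^2$, Minkowski's inequality gives (4) as in C.2. ∎
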